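# On the weak limits of the kernel density estimator on Lebesgue null sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the kernel estimator of a density $f$ on $\mathbb R^d$, built from a bounded, integrable and possibly signed kernel, and let $f_n$ be its expectation. Stupfler (2016) proved that when $r_n/\sqrt n\to0$, a tight weak limit of $r_n(\hat f_n-f_n)$ in $\ell^\infty(S)$ vanishes almost everywhere. For compact $S$, we determine what can happen on the remaining null set. As the kernel, density, bandwidth $h$ and rate $r_n=o(\sqrt n)$ vary, the tight limits are exactly the infinitely divisible processes whose paths are continuous and vanish almost everywhere. If $f$ must be bounded away from zero near $S$ and $nh^d\to\infty$, they are exactly the centered Gaussian processes with such paths. In this second setting, requiring $f\in L^p$, $1<p<\infty$, produces the critical dimension $d/p$. Every continuous centered Gaussian process is a limit on a set of smaller upper box dimension, while only 0 is a tight limit on the support of a measure with Fourier decay $|\xi|^{-d/(2p)}$. The critical value of $p$ is $d/(d-1)$ for the sphere and $\log3/\log2$ for the middle-thirds Cantor set.

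**AMS Subject Classifications:** 60F17, 62G07, 60E07, 28A80.

**Keywords:** Kernel density estimator, weak convergence, infinite divisibility, exceptional set, Fourier decay.

## 1 Introduction

Given independent copies $X_1,X_2,\dots$ of a random vector $X$ with density $f$ on $\mathbb R^d$, the estimator of Rosenblatt (1956) and Parzen (1962) is
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-d}K(u/h).$$
The bandwidth $h=h(n)$ tends to 0. By a kernel we mean a bounded, integrable Borel function $K$ with unit integral, which may take negative values. Put $f_n=\mathbb E\hat f_n$. We study the process
$$Z_n=r_n(\hat f_n-f_n),$$
with $r_n>0$ nonrandom, in the space $\ell^\infty(S)$ of bounded functions on a set $S\subset\mathbb R^d$.

The known results on the functional convergence of $Z_n$ at rates $r_n=o(\sqrt n)$ are negative. Ruymgaart (1998) and Nishiyama (2011) ruled out nondegenerate limits in $L^2$, and Stupfler (2014) did so in weighted $L^p$ spaces. In $\ell^\infty(S)$, Theorem 1 of Stupfler (2016) states that a tight Borel limit is, with probability 1, zero almost everywhere. His Theorem 2 replaces "almost everywhere" by "everywhere" when $K$ is continuous, $S$ is $\sigma$-compact and every ball centered in $S$ meets $S$ in positive measure. Nondegenerate limits are known at rate $\sqrt n$ in weaker topologies (Giné and Nickl, 2008), and for long-range dependent data (Csörgő and Mielniczuk, 1995). For unbounded densities, Kim *et al.* (2019) relate the size of the uniform error to a dimension of the sampling distribution, without considering limit processes.

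Stupfler's proof integrates $Z_n$ against absolutely continuous measures, so it cannot detect a limit that lives on a curve, a hypersurface or a Cantor set. One may suspect that the exceptional null set is only a by-product of this method. We show that it is not. A closed-form example in the plane (Proposition 3) has a limit which is zero on a square and is a nondegenerate Gaussian process on a segment. More generally, for compact $S$, vanishing almost everywhere is the only restriction on a tight limit besides continuity and infinite divisibility (Theorem 1). When $f$ is bounded below near $S$ and $nh^d\to\infty$, the same holds with "centered Gaussian" in place of "infinitely divisible".

Under these last two conditions we then ask how far the negative result improves if $f\in L^p$. The answer is governed by the size of the sets $S-A$ for small sets $A$ (Theorem 2), and the critical dimension of $S$ is $d/p$ (Theorem 3). Curvature matters as well. On a circle in the plane, every continuous centered Gaussian process is a limit for some $f\in L^p$ if $p<2$, whereas $f\in L^2$ forces every tight limit to be 0, for all kernels and rates. On a segment, all these processes occur for every finite $p$. To our knowledge, neither the description of the limits nor this threshold has appeared before.

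The kernel and density that we construct depend on the prescribed limit, and they are not ones used in practice. Remark 2 shows that this is unavoidable: under the two conditions above, a limit that is nonzero at an accumulation point of $S$ requires an unbounded density and a kernel which is not $O(|u|^{-d/2})$.

Section 2 contains the results and their proofs, and Section 3 discusses what remains open.

## 2 Main results

Throughout, $S$ is a nonempty compact set, $|F|$ is the Lebesgue measure of $F$, $B(x,r)$ is an open ball, $\mathcal F$ is the Fourier transform, and "smooth" means $C^\infty$. For $1\le p<\infty$ we define $q$ by $1/p+1/q=1$. The notation $Z_n\Rightarrow G$ means that $Z_n$ converges weakly in $\ell^\infty(S)$, in the sense of van der Vaart and Wellner (1996), to a *tight* Borel random element $G$. A process is called infinitely divisible when its finite-dimensional distributions are.

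Let $S^*$ be the support of Lebesgue measure restricted to $S$, so that $|S\setminus S^*|=0$. We write $\mathcal C_0(S)$ for the space of functions in $\mathcal C(S)$ which vanish almost everywhere or, equivalently, on $S^*$. If $|S|=0$ then $\mathcal C_0(S)=\mathcal C(S)$.

We begin with two necessary conditions. The first needs no continuity of the kernel.

**Proposition 1.** *If $Z_n\Rightarrow G$, then $G\in\mathcal C(S)$ almost surely and*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{x,y\in S,\ |x-y|\le\delta}\mathbb E\big(|Z_n(x)-Z_n(y)|\wedge1\big)=0.\tag{1}$$

**Proof of Proposition 1.** Let $d_n(x,y)$ be the expectation in (1), and define $d_G$ likewise from $G$. Weak convergence to a tight limit is uniform over functionals with a common bound and a common Lipschitz constant (van der Vaart and Wellner, 1996, Section 1.12). Hence $d_n\to d_G$ uniformly on $S\times S$. For every $t>0$,
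$$d_n(x,y)\le2r_n\Big(t\,\|K_h(\cdot+x-y)-K_h\|_1+2\|K_h\|_\infty\int_{\{f>t\}}f\Big).$$
So for fixed $n$, $d_n(x,y)\to0$ uniformly as $|x-y|\to0$. The uniform limit $d_G$ inherits this property, and (1) follows.

Let $z$ belong to the support of the law of $G$, which has probability 1 by tightness, and let $0<\varepsilon<1$. If $|z(x)-z(y)|>3\varepsilon$ then $d_G(x,y)\ge\varepsilon\,\mathbb P(\|G-z\|_\infty<\varepsilon)$. This lower bound is positive and does not depend on $(x,y)$, so $z$ is uniformly continuous. ∎

The second necessary condition concerns the usual setting of density estimation:

**(P)** The density $f$ is bounded away from 0 on a neighborhood of $S$, and $nh^d\to\infty$.

Put $g_n=(r_n/\sqrt n)K_h$, so that $\operatorname{Var}Z_n(x)=\operatorname{Var}g_n(x-X)$, and let
$$\omega(\delta)=\limsup_{n\to\infty}\sup_{x,y\in S,\ |x-y|\le\delta}\mathbb E\big[(g_n(x-X)-g_n(y-X))^2\big].$$

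**Proposition 2.** *Assume that (P) holds and $Z_n\Rightarrow G$. Then $r_n^2=O(nh^d)$, the process $G$ is centered Gaussian, and $\omega(\delta)\to0$ as $\delta\to0$. If $S$ is infinite, then also $\|g_n\|_2\to0$.*

**Proof of Proposition 2.** Choose $t_0$ such that $\mathbb P(X\in F)\le1/4$ whenever $|F|\le2\|K\|_1/t_0$. If $k$ is bounded and $\|k\|_1\le2\|K\|_1$, then $\mathbb P(|k(X)|>t_0)\le1/4$. Therefore $\mathbb E|k(X)|\le t_0+\frac12(\mathbb Ek(X)^2)^{1/2}$, which gives
$$\mathbb Ek(X)^2\le2\operatorname{Var}k(X)+4t_0^2.\tag{2}$$

Suppose that $f\ge c_0>0$ within distance $\varepsilon_0$ of $S$. For $x\in S$,
$$\mathbb EK_h(x-X)^2\ge c_0h^{-d}\int_{|u|<\varepsilon_0/h}K^2.$$
By (2), $\operatorname{Var}Z_n(x)\ge c\,r_n^2/(nh^d)$ for some $c>0$ and all large $n$. The $n$ centered summands of $Z_n(x)$ are bounded by $b_n=2\|K\|_\infty r_n/(nh^d)$. Since $nh^d\to\infty$, Lindeberg's theorem shows that $Z_n(x)$ is asymptotically normal after standardization. As $Z_n(x)$ converges in law, its variance is bounded. Thus $r_n^2=O(nh^d)$, $b_n\to0$ and $r_n^2/n\to0$. Any finite linear combination of values of $Z_n$ now has bounded variance and uniformly small centered summands, so its limit is centered Gaussian.

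If $\omega(\delta)$ did not tend to 0, then (2) would give a subsequence and points with $|x_n-y_n|\to0$ along which $\operatorname{Var}(Z_n(x_n)-Z_n(y_n))$ is bounded below. These differences would be asymptotically normal after standardization, contradicting (1).

Finally, let $x\ne y$ in $S$ and $0<\varepsilon<\min(\varepsilon_0,|x-y|/2)$. The $L^2$ norms of $g_n(x-\cdot)$ and $g_n(y-\cdot)$ on $B(x,\varepsilon)$ are $(1-o(1))\|g_n\|_2$ and $o(\|g_n\|_2)$ respectively. Hence $c_0\limsup\|g_n\|_2^2\le\omega(|x-y|)$. An infinite compact set contains arbitrarily close pairs of distinct points, which gives the last claim. ∎

In all our examples, the observations which fall close to $S$ are negligible because of the following standard bound.

**Lemma 1.** *Let $K$ be a smooth kernel whose gradient grows at most polynomially, let $h^d\asymp n^{-s}$ with $0<s<1$, and let $F$ be a bounded Borel set on which $f$ is bounded. Then*
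$$\sup_{x\in S}\Big|\frac1n\sum_{i=1}^nK_h(x-X_i)\mathbb 1_F(X_i)-\mathbb E[K_h(x-X)\mathbb 1_F(X)]\Big|=O_{\mathbb P}\Big(\sqrt{\frac{\log n}{nh^d}}\Big).$$

**Proof of Lemma 1.** The Lipschitz constant of the process on $S$ is at most a fixed power of $n$. Up to an error $1/n$, we may therefore replace $S$ by a net of polynomial cardinality. The summands and their variances are $O(h^{-d})$, and $nh^d/\log n\to\infty$. Bernstein's inequality and a union bound give the result. ∎

The next example displays the mechanism behind our constructions: a thin ridge of the kernel links a pole of the density to all points of a null set at once.

**Proposition 3.** *Let $d=2$, $S=[1,2]\times(\{0\}\cup[1,2])$, $h=n^{-1/6}$, $r_n=n^{7/24}$ and*
$$K(u)=\pi^{-3/2}\exp\big(-u_2^2(1+u_1^2)^2\big),\qquad f(y)=\frac{\mathbb 1\{|y|\le4\}}{8\pi|y|^{3/2}}.$$
*Then (P) holds and $Z_n\Rightarrow G$, where $G$ is a centered Gaussian process which vanishes on $[1,2]^2$ and satisfies, for a constant $c>0$,*
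$$\mathbb E\,G(t,0)G(t',0)=c\,(t^4+t'^4)^{-1/4},\qquad t,t'\in[1,2].$$

**Proof of Proposition 3.** Condition (P) is clear. Since $r_n^2=nh^{5/2}$, Lemma 1 shows that the observations with $|X_i|>1/2$ contribute $O_{\mathbb P}(h^{1/4}\sqrt{\log n})$ to $Z_n$. The others contribute $O(r_nh^{-2}e^{-1/(4h^2)})$ on the square. At $(t,0)$ they contribute
$$\pi^{-3/2}(nh^{3/2})^{-1/2}\sum_{i=1}^n\big(\psi_t(X_i)-\mathbb E\psi_t(X)\big),\tag{3}$$
where
$$\psi_t(y)=e^{-Q_t(y)}\mathbb 1\{|y|\le1/2\},\qquad Q_t(y)=h^{-6}y_2^2\big(h^2+(t-y_1)^2\big)^2.$$

Substitute $y=h^3w$, so that $f(y)\,dy=h^{3/2}|w|^{-3/2}dw/(8\pi)$. For $|y|\le1/2$ we have $Q_t\ge w_2^2/16$ and $|\partial_tQ_t|\le8Q_t$. Hence $\psi_t+|\partial_t\psi_t|\le Ce^{-w_2^2/32}$. Moreover $Q_t\to t^4w_2^2$ for fixed $w$. Integrating first in $w_1$ gives
$$\int_{\mathbb R^2}|w|^{-3/2}e^{-aw_2^2}\,dw=C'a^{-1/4},\qquad a>0,$$
with $0<C'<\infty$. It follows that $\mathbb E\psi_t(X)=O(h^{3/2})$ and, by dominated convergence, that the covariance of (3) has the stated limit. Since $nh^{3/2}\to\infty$, Lindeberg's theorem gives the convergence of finite-dimensional distributions. The bound on $\partial_t\psi_t$ shows that the increments of (3) have variance $O(|t-t'|^2)$, so (3) is tight in $\mathcal C([1,2])$ by Kolmogorov's criterion. ∎

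To obtain arbitrary limits, we store a sequence of approximations in one kernel and one density, in the spirit of the universal laws of Doeblin (1940). The difficulty is that, as $h$ decreases, each part of the kernel sweeps across the parts of the density meant for other sample sizes. We avoid all these interactions while keeping $h$ within a constant factor of a power of $n$.

Fix $s\in(0,1)$ and $R$ with $S\subset B(0,R-2)$. For $j\ge1$ put
$$n_j=e^{\sqrt j},\qquad h_j=\exp\big(4^{-j}-\lceil s\sqrt j/d\rceil\big).$$
We say that $n$ is in block $j$ if $n_j\le n<n_{j+1}$, and then set $h(n)=h_j$. This bandwidth is nonincreasing and less than 1, $h^d\asymp n^{-s}$, and $n_{j+1}/n_j\to1$.

A *stage* of index $j\ge2$ is a finite, possibly empty, family of pairs of smooth functions $(\varphi_{j,l},k_{j,l})$, $1\le l\le L_j$. We require that $\varphi_{j,l}\ge0$ be supported in $B(0,1)$, that $k_{j,l}$ be supported in $B(0,R)$, and that
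$$\sum_l\big(\|\varphi_{j,l}\|_1+\|\varphi_{j,l}\|_p+\|k_{j,l}\|_1+h_j^d\|k_{j,l}\|_\infty\big)\le j^{-2}.\tag{4}$$
Consider the random function on $S$ which equals $k_{j,l}(\cdot-a)$ with probability $\varphi_{j,l}(a)\,da$, and equals 0 with the remaining probability. For $n$ in block $j$, let $U_n$ be the centered average of $n$ independent copies of this function.

**Proposition 4.** *Let $1\le p<\infty$, and let a stage be given for every $j\ge2$. There are a smooth kernel $K$ and a smooth density $f\in L^p$ such that, for all large $n$, $\hat f_n-f_n=U_n'+V_n$ on $S$, where $U_n'$ has the law of $U_n$. Either of the following can be arranged:*

*(a) $V_n=0$;*

*(b) (P) holds and $\|V_n\|_\infty=O_{\mathbb P}(n^{-(1-s)/2}\sqrt{\log n})$.*

**Proof of Proposition 4.** Put $L_1=0$, let $e$ be a unit vector, and let $D_j>0$ be numbers to be chosen. Define $y_{j,l}=(D_j+3Rl)e$ and
$$k_j(w)=\sum_lk_{j,l}(w+y_{j,l}),\qquad\varphi_j(y)=\sum_l\varphi_{j,l}(y-y_{j,l}).$$
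The spacing $3R$ ensures that
$$k_j(x-y_{j,l}-a)=k_{j,l}(x-a)\quad\text{for }x\in S,\ |a|<1.\tag{5}$$
Consider the shells
$$\Omega_j=\big\{w\ne0:\ \big|\log|w|-\log D_j\big|<4^{-j}/8\big\}.$$
Choose $D_j$ with $\log D_j+4^{-j}\in\mathbb Z$, so large that
$$D_1\ge2R,\qquad D_{j+1}\ge2D_j,\qquad D_j\ge\|\nabla k_j\|_\infty,\qquad B(\pm D_je,(3L_j+1)R)\subset\Omega_j.$$
This is possible because $\|\nabla k_j\|_\infty$ does not depend on $D_j$. The shells are disjoint and do not meet $B(0,R)$. The shell $\Omega_j$ contains $\operatorname{supp}k_j$, $\operatorname{supp}\varphi_j$ and $S-\operatorname{supp}\varphi_j$. Set
$$K(u)=K_0(u)+\sum_{j\ge2}h_j^dk_j(h_ju),\qquad f=\varphi+\sum_{j\ge2}\varphi_j.$$
Here $K_0$ is smooth, supported in $B(0,1)$, and chosen so that $\int K=1$. The smooth function $\varphi\ge0$ supplies the missing mass of $f$, which is positive by (4). In case (a) we take it supported in $B(D_1e,1)$. In case (b) we take it supported in $B(0,R)$ and positive on $S$.

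The terms of each series have disjoint supports which escape to infinity. By (4), $K$ is a smooth kernel and $f$ is a smooth density in $L^p$. Also $|\nabla K(u)|\le C(1+|u|)$, since $D_j\le2|u|$ on $\Omega_j/h_j$.

We claim that
$$K_{h_j}=k_j\ \text{ on }\Omega_j,\qquad K_{h_j}=0\ \text{ on }\Omega_i\text{ for }i\ne j.\tag{6}$$
For $w\in\Omega_i$ we have $K_{h_j}(w)=\sum_m(h_m/h_j)^dk_m(wh_m/h_j)$. If the term of index $m$ is nonzero, then $wh_m/h_j\in\Omega_m$. Taking logarithms modulo 1 gives
$$\operatorname{dist}(\Delta,\mathbb Z)<(4^{-i}+4^{-m})/8,\qquad\text{where }\Delta=4^{-i}+4^{-j}-2\cdot4^{-m}.$$
Since $|\Delta|<1/2$, this implies $|\Delta|<4^{-\mu}/4$, where $\mu=\min(i,j,m)$. If $m>\mu$, then $\Delta\ge4^{-\mu}/2$. If $m=\mu$ and the three indices are not all equal, then $-\Delta\ge3\cdot4^{-\mu}/4$. Therefore $i=j=m$, which proves (6).

By (5) and (6), the centered contribution of the observations outside $B(0,R)$ has the law of $U_n$. Let $V_n$ be the centered contribution of the others. It is zero in case (a), and Lemma 1 bounds it in case (b). ∎

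We now choose the stages. We say that sets $A_j$ shrink to the origin if $\sup_{a\in A_j}|a|\to0$.

**Proposition 5.** *Let $1\le p<\infty$, $\rho>0$ and $0\le\theta<1$, and assume that $\tau:=1-\rho-\theta/2<s$. Suppose that for every compact null set $N\subset S$ there are nonempty open sets $A_j$ shrinking to the origin, and $\kappa>0$, such that*
$$n_j^{\tau}\,|N-\overline{A_j}|+n_j^{\theta-1}|A_j|^{-1/q}=O(n_j^{-\kappa}).\tag{7}$$
*Let $G$ be a random element of $\mathcal C_0(S)$ which is infinitely divisible if $\theta=0$ and centered Gaussian if $\theta>0$. Then there are stages for which $n^\rho U_n\to G$ in law in $\mathcal C(S)$.*

**Proof of Proposition 5.** Call a process *elementary* if it has the form
$$Y=\sum_{l=1}^L(\Pi_l-\lambda_l)z_l\quad(\theta=0),\qquad Y=\sum_{l=1}^L\sqrt{\lambda_l}\,\zeta_lz_l\quad(\theta>0).$$
Here $\lambda_l>0$, the $\Pi_l$ are independent Poisson variables with means $\lambda_l$, the $\zeta_l$ are independent standard normal variables, and the $z_l$ are smooth functions with compact supports disjoint from $S^*$.

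*Step 1: $G$ is a limit in law of elementary processes.* Cover $S$ by finitely many balls $B(x_i,\eta)$ with $x_i\in S$. Take smooth functions $\phi_i\ge0$ supported in these balls, with sum 1 on $S$. Let $I=\{i:\operatorname{dist}(x_i,S^*)>\eta\}$. Since $G$ vanishes on $S^*$, the distance from $G$ to $\sum_{i\in I}G(x_i)\phi_i$ is at most twice the modulus of continuity of $G$ at $\eta$. It thus suffices to approximate the vector $(G(x_i))_{i\in I}$.

In the Gaussian case the sum is already elementary in law. In the other case, the vector is a limit in law of compound Poisson vectors (Sato, 1999, Corollary 8.8). Discretizing the jump laws, it is a limit of vectors
$$\sum_l\Pi_lv_l=\sum_l(\Pi_l-\lambda_l)v_l+v,\qquad v=\sum_l\lambda_lv_l.$$
The constant $v$ is the limit in probability of $(\Pi_0-\lambda_0)(-v/\lambda_0)$ as $\lambda_0\to0$.

*Step 2: the result holds for an elementary process $Y$.* Let $N$ be the set of points of $S$ at distance at most $\eta$ from $\bigcup_l\operatorname{supp}z_l$. For small $\eta>0$ this compact set misses $S^*$, and so is null. Take $A_j$ as in (7), with $j$ large.

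Choose a smooth probability density $\beta_j\le2/|A_j|$ supported in $A_j$. Choose also a smooth function $0\le\chi_j\le1$ supported in $B(0,R)$, equal to 1 on $N-\overline{A_j}$, with $\int\chi_j\le2|N-\overline{A_j}|$. Put
$$\varphi_{j,l}=\lambda_ln_j^{\theta-1}\beta_j,\qquad k_{j,l}=n_j^\tau z_l\chi_j.$$
The four norms in (4) are respectively
$$O(n_j^{\theta-1}),\qquad O(n_j^{\theta-1}|A_j|^{-1/q}),\qquad O(n_j^\tau|N-\overline{A_j}|),\qquad O(n_j^{\tau-s}).$$
Each decays at least like a negative power of $n_j=e^{\sqrt j}$, so (4) holds for large $j$.

For large $j$, $x\in S$ and $a\in A_j$, either $x\in N$ and $\chi_j(x-a)=1$, or $z_l(x-a)=0$. In both cases $k_{j,l}(x-a)=n_j^\tau z_l(x-a)$. Hence, for $n$ in block $j$,
$$n^\rho U_n(x)=(n_j/n)^{1-\rho}\,n_j^{-\theta/2}\sum_l\sum_{i=1}^n\big(J_{i,l}z_l(x-a_i)-\mathbb E[J_{i,l}z_l(x-a_i)]\big),$$
where $J_{i,l}$ indicates that copy $i$ uses pair $l$, and $a_i\in A_j$ is its shift. We have
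$$z_l(x-a)-z_l(x)=\int\mathcal Fz_l(\xi)\,e^{2\pi\mathrm i\xi\cdot x}\big(e^{-2\pi\mathrm i\xi\cdot a}-1\big)\,d\xi.$$
Bound the centered sum by its standard deviation for each $\xi$. This shows that replacing $z_l(x-a_i)$ by $z_l(x)$ causes an error whose expected uniform norm is at most
$$2\pi\sup_{a\in A_j}|a|\ \sum_l\sqrt{\lambda_ln/n_j}\int|\xi|\,|\mathcal Fz_l(\xi)|\,d\xi\longrightarrow0.$$
The counts $\sum_iJ_{i,l}$ are multinomial with cell probabilities $\lambda_ln_j^{\theta-1}\to0$. The Poisson limit theorem if $\theta=0$, or the central limit theorem if $\theta>0$, gives $n^\rho U_n\to Y$ in law.

*Step 3: diagonalization.* Take elementary processes $Y_m\to G$ in law. By Step 2 there are indices $2\le j_1<j_2<\cdots$ with the following property. For $j\ge j_m$, the pairs built from $Y_m$ form a stage, and the law of $n^\rho U_n$ is within Prokhorov distance $1/m$ of that of $Y_m$ throughout block $j$. Use these pairs for $j_m\le j<j_{m+1}$, and empty stages for $j<j_1$. ∎

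We can now describe all tight limits.

**Theorem 1.** *Let $S$ be compact and let $G$ be a tight Borel random element of $\ell^\infty(S)$.*

*(i) There exist $K$, $f$, $h$ and $r_n=o(\sqrt n)$ such that $Z_n\Rightarrow G$ if and only if $G$ is infinitely divisible and belongs to $\mathcal C_0(S)$ almost surely.*

*(ii) There exist $K$, $f$, $h$ and $r_n$ such that (P) holds and $Z_n\Rightarrow G$ if and only if $G$ is centered Gaussian and belongs to $\mathcal C_0(S)$ almost surely.*

*In both cases $K$ and $f$ can be taken smooth, with $h^d\asymp n^{-s}$ and $r_n=n^\rho$. In (i), any $0<\rho<1/2$ and $1-\rho<s<1$ may be prescribed. In (ii), any $0<s<1$ and $\max(0,1/2-s)<\rho<(1-s)/2$ may be prescribed.*

**Proof of Theorem 1.** Suppose that $Z_n\Rightarrow G$ with $r_n=o(\sqrt n)$. The paths of $G$ are continuous by Proposition 1. They vanish almost everywhere, by Theorem 1 of Stupfler (2016) if $|S|>0$ and trivially otherwise. Each finite-dimensional marginal of $Z_n$ is a sum of $n$ independent and identically distributed vectors, so its limit is infinitely divisible (Kallenberg, 2002, Chapter 15). Under (P), Proposition 2 shows that $r_n=o(\sqrt n)$ automatically and that $G$ is centered Gaussian.

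For the converses, apply Propositions 4 and 5 with $p=1$, that is, $1/q=0$. Since $|N-\overline{B(0,\delta)}|\downarrow0$ as $\delta\downarrow0$, condition (7) holds for small enough balls $A_j$. For (i), take $\theta=0$ and case (a). For (ii), take $\theta$ so close to 1 that $\tau<s$, and case (b). Then $n^\rho\|V_n\|_\infty\to0$ in probability because $\rho<(1-s)/2$. ∎

**Remark 1.** For compact $S$, all tight limits at rates $o(\sqrt n)$ are zero if and only if $S=S^*$. The geometric condition in Theorem 2 of Stupfler (2016) is therefore necessary, while continuity of $K$ can be omitted there for tight limits. In (ii) we also have $r_n=o(\sqrt{nh^d/|\log h|})$. So part (i) of his Theorem 3, which gives $Z_n\Rightarrow0$ at such rates, fails without its hypotheses, even for smooth $K$ and smooth $f$ positive on $S$.

We turn to the effect of integrability of $f$. From now on $1<p<\infty$.

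Call $S$ *$p$-degenerate* if (P), $f\in L^p$ and $Z_n\Rightarrow G$ together imply $G=0$ almost surely, whatever the kernel, bandwidth and rate.

Call $S$ *$p$-universal* if the following holds for every $s\in(0,1)$ and every $\rho<(1-s)/2$ close enough to $(1-s)/2$. For each centered Gaussian process $G$ with continuous paths on $S$, there are a smooth kernel, a smooth density $f\in L^p$ and a bandwidth with $h^d\asymp n^{-s}$ such that (P) holds and $n^\rho(\hat f_n-f_n)\Rightarrow G$.

The relevant hypotheses are these.

**(T$_p$)** There are $b>1/q$ and open sets $A(t)$, shrinking to the origin as $t\to0$, such that $|A(t)|=t$ and $|S-\overline{A(t)}|=O(t^b)$.

**(E$_p$)** There is $\varepsilon\in(0,1)$ such that, for all $x\in S$ and $\delta>0$, some probability measure $\nu$ on $S\cap B(x,\delta)$ and some finite $C$ satisfy
$$\big|\{z:\nu(F+z)>1-\varepsilon\}\big|\le C|F|^q\quad\text{for all Borel sets }F.\tag{8}$$

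Taking $F=S-A$ in (8) gives $|S-A|\ge c|A|^{1/q}$ for open $A$, a sumset inequality of the kind studied by Oberlin (1986). Condition (T$_p$) says that this inequality fails by a power.

**Theorem 2.** *If (T$_p$) holds, then $S$ is $p$-universal. If (E$_p$) holds, then $S$ is $p$-degenerate.*

**Proof of Theorem 2.** Under (T$_p$) we have $|S|=0$, so $\mathcal C_0(S)=\mathcal C(S)$. Put $\rho=(1-s)/2-\eta$ and $\theta=1-s+4\eta$, which gives $\tau=s-\eta$. Since $bq>1$, for all small $\eta>0$ there is $\sigma$ with
$$(s-\eta)/b<\sigma<q(s-4\eta).$$
The sets $A_j=A(n_j^{-\sigma})$ then satisfy (7). Proposition 5 and case (b) of Proposition 4 give the first assertion.

Now assume (E$_p$), (P), $f\in L^p$ and $Z_n\Rightarrow G$. The set $S$ is infinite, because a finite set violates $|S-A|\ge c|A|^{1/q}$ for small balls $A$. Proposition 2 therefore gives $\|g_n\|_2\to0$. Fix $x_0\in S$ and $\delta>0$, take $\nu$ as in (8), and define the quantile
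$$M_n(z)=\inf\big\{t\ge0:\ \nu(\{x:g_n(x-z)^2>t\})\le1-\varepsilon\big\}.$$
By right continuity, $M_n(z)>t$ if and only if $\nu(\{g_n^2>t\}+z)>1-\varepsilon$. We pass from sets to functions as in the proof of the Sobolev inequality by Federer and Fleming (1960). Minkowski's inequality and (8) give
$$\|M_n\|_q\le\int_0^\infty|\{M_n>t\}|^{1/q}\,dt\le C^{1/q}\int_0^\infty|\{g_n^2>t\}|\,dt=C^{1/q}\|g_n\|_2^2\longrightarrow0.$$

The set of $x$ with $g_n(x-z)^2\le M_n(z)$ has $\nu$-measure at least $\varepsilon$. Averaging over this set, we obtain
$$g_n(x_0-z)^2\le2M_n(z)+\frac2\varepsilon\int\big(g_n(x-z)-g_n(x_0-z)\big)^2\,d\nu(x).$$
Integrate against $f(z)\,dz$ and use $\int M_nf\le\|M_n\|_q\|f\|_p$. This yields
$$\limsup_{n\to\infty}\operatorname{Var}Z_n(x_0)\le2\omega(\delta)/\varepsilon.$$
Letting $\delta\to0$ shows that $G(x_0)=0$ almost surely. Since $x_0$ is arbitrary and $G$ is continuous, $G=0$ almost surely. ∎

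Our last theorem turns these conditions into explicit thresholds.

**Theorem 3.** *Let $1<p<\infty$ and let $S\subset\mathbb R^d$ be compact.*

*(i) If the upper box dimension of $S$ is less than $d/p$, or if $S$ lies in a hyperplane, then $S$ is $p$-universal.*

*(ii) If $S$ is the support of a probability measure $\mu$ with $\mathcal F\mu(\xi)=O(|\xi|^{-d/(2p)})$, then $S$ is $p$-degenerate.*

*(iii) For $d\ge2$, the unit sphere is $p$-universal if $p<d/(d-1)$ and $p$-degenerate if $p\ge d/(d-1)$.*

*(iv) For $d=1$, the middle-thirds Cantor set is $p$-universal if $p<\log3/\log2$ and $p$-degenerate if $p>\log3/\log2$.*

**Proof of Theorem 3.** (i) In the first case, the $\delta$-neighborhood of $S$ has measure $O(\delta^{d-\gamma})$ for some $\gamma<d/p$. Balls then satisfy (T$_p$) with $b=1-\gamma/d$. In the second case, take the hyperplane orthogonal to the last axis and let
$$A(t)=(0,t^\kappa)^{d-1}\times(0,t^{1-(d-1)\kappa}).$$
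For small $\kappa>0$ this gives (T$_p$) with $b=1-(d-1)\kappa$.

(ii) We use a frequency splitting familiar from $L^p$-improving estimates, such as those of Strichartz (1970) for the sphere. Given $x\in S$ and $\delta>0$, let $\nu=\chi\mu$, where $\chi\ge0$ is smooth, supported in $B(x,\delta)$, and $\int\chi\,d\mu=1$. Since $\mathcal F\nu=\mathcal F\chi*\mathcal F\mu$, we have $|\mathcal F\nu(\xi)|\le C|\xi|^{-d/(2p)}$ for all $\xi\neq0$.

Put $\Phi(z)=\nu(F+z)$. If $|F|=0$, then $\Phi=0$ almost everywhere, so assume $0<|F|<\infty$. Then $|\mathcal F\Phi|=|\mathcal F\nu|\,|\mathcal F\mathbb 1_F|$. Write $\Phi=\Phi_1+\Phi_2$, with frequencies $|\xi|\le\Lambda$ and $|\xi|>\Lambda$ respectively. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\Phi_1\|_\infty^2\le C\Lambda^{d/q}|F|,\qquad\|\Phi_2\|_2^2\le C\Lambda^{-d/p}|F|.$$
Take $\Lambda^d=c|F|^{-q}$, with $c$ so small that $\|\Phi_1\|_\infty\le1/4$. Then
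$$|\{\Phi>1/2\}|\le16\|\Phi_2\|_2^2\le C'|F|^{1+q/p}=C'|F|^q,$$
which is (8) with $\varepsilon=1/2$.

(iii) The sphere has box dimension $d-1$, and the Fourier transform of its surface measure is $O(|\xi|^{-(d-1)/2})$. Apply (i) and (ii).

(iv) The first assertion follows from (i). For the second we use entropy to control the spreading of sets, in the manner of Ahlswede and Gács (1976). Let $H$ denote Shannon entropy and put $\eta=1-\log2/\log3$. Gu and Polyanskiy (2023) show that the relative entropy contraction coefficient of the $k$-coloring channel at the uniform law is $1-\log(k-1)/\log k$. For $k=3$ this says that
$$\log3-H(W'+e')\le\eta\,(\log3-H(W'))\tag{9}$$
whenever $W'$ takes values in $\mathbb Z/3\mathbb Z$ and $e'$ is independent of $W'$ and uniform on two elements.

Let $\nu$ be the law of $\Xi=\sum_{i\ge1}e_i3^{-i}$, where the $e_i$ are independent and uniform on $\{0,2\}$. Write $\mathrm{KL}$ for relative entropy with respect to the uniform law on $\mathbb R/\mathbb Z$. We claim that, for $W$ with values in $\mathbb R/\mathbb Z$ and independent of $\Xi$,
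$$\mathrm{KL}(W+\Xi)\le\eta\,\mathrm{KL}(W).\tag{10}$$

Let $W_i$ be the ternary digits of $W$. Truncate $W$ and $\Xi$ after $m$ digits, and let $T_1,\dots,T_m$ be the digits of their sum modulo 1. Then $T_i=W_i+e_i+c_i$ modulo 3. The carry $c_i$ and the digits $T_{i+1},\dots,T_m$ are functions of $(W_l,e_l)_{i<l\le m}$. Conditioning on these last variables and applying (9) gives
$$\log3-H(T_i\mid T_{i+1},\dots,T_m)\le\eta\,\big[\log3-H(W_i\mid W_{i+1},\dots,W_m)\big].$$
Summing over $i$ and using the data processing inequality, we get
$$m\log3-H(T_1,\dots,T_m)\le\eta\,\mathrm{KL}(W).$$
The left-hand side equals $\mathrm{KL}(\sum_{i\le m}T_i3^{-i}+3^{-m}U)$, where $U$ is an independent uniform variable on $[0,1)$. This random variable converges in law to $W+\Xi$, so (10) follows from the lower semicontinuity of relative entropy.

If $p>\log3/\log2$, then $\varepsilon:=1-\eta q$ lies in $(0,1)$. Given $F$ and an integer $k$, put
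$$A_k=\{z\in[k,k+1):\nu(F+z)>1-\varepsilon\},\qquad F_k=F\cap[-k-1,-k+1].$$
If $|A_k|>0$, let $-W$ be uniform on $A_k$, so that $\mathrm{KL}(W)=\log(1/|A_k|)$. Modulo 1, the variable $W+\Xi$ lies with probability at least $1-\varepsilon$ in a set of measure at most $|F_k|$. Hence
$$(1-\varepsilon)\log(1/|F_k|)-\log2\le\mathrm{KL}(W+\Xi)\le\eta\log(1/|A_k|),$$
that is, $|A_k|\le2^{1/\eta}|F_k|^q$. Since $\sum_k|F_k|=2|F|$, summation gives (8). Finally, every neighborhood of a point of the Cantor set contains a similar copy of it, and a similarity changes only the constant $C$ in (8). Thus (E$_p$) holds. ∎

**Remark 2.** Assume that (P) holds, that $Z_n\Rightarrow G$, and that $x$ is an accumulation point of $S$. If $f$ is bounded, then $\operatorname{Var}Z_n(x)\le\|f\|_\infty\|g_n\|_2^2\to0$, so $G(x)=0$. The same conclusion holds for arbitrary $f$ if $K(u)=O(|u|^{-d/2})$. Indeed, for $y\in S\setminus\{x\}$, one of $|x-z|$ and $|y-z|$ is at least $|x-y|/2$. Hence, uniformly in $z$,
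$$|g_n(x-z)|\wedge|g_n(y-z)|=O(\|g_n\|_2)=o(1).$$
This gives $\limsup\operatorname{Var}Z_n(x)\le2\omega(|x-y|)$, and we may let $y\to x$.

**Remark 3.** The value $d/p$ is optimal in both (i) and (ii), for all $d$ and $p$. For each $\gamma\in(0,d)$ there is a probability measure whose compact support has upper box dimension $\gamma$ and whose Fourier transform is $O(|\xi|^{-\gamma'/2})$ for all $\gamma'<\gamma$. One may take the image, under a $d$-dimensional fractional Brownian motion of index $\alpha<1/d$, of the natural measure on a self-similar Cantor set of dimension $\alpha\gamma$. The Fourier decay is proved in Kahane (1985, Chapter 18), and the upper bound on the box dimension follows from Hölder continuity. The support of this measure is $p$-universal if $\gamma<d/p$ and $p$-degenerate if $\gamma>d/p$.

## 3 Concluding remarks

The impossibility theorem of Stupfler (2016) is optimal in its own generality: on a compact null set, the centered kernel estimator can converge to any continuous infinitely divisible process. Under (P), the theorem does extend to singular measures with enough Fourier decay once $f\in L^p$, and the dimension $d/p$ marks how far this extension goes. The examples do not rely on a failure of consistency. They all have $h\to0$ and $nh^d\to\infty$, so $\hat f_n\to f$ in $L^1$ in probability, by the theorem of Devroye (1983) applied to the positive and negative parts of $K$.

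Three questions are not settled here. Conditions (T$_p$) and (E$_p$) exclude each other, but we do not know whether they lead to the same critical exponent for every compact set without isolated points whose relatively open pieces all have the same sumset behavior. The endpoint $p=\log3/\log2$ for the Cantor set is open. Finally, our general construction uses signed kernels. Proposition 3 shows that nonnegative kernels also produce nondegenerate limits, but we have not described which ones.
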